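\documentclass[12pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbf E}
\newcommand{\bp}{\mathbf P}
\newcommand{\cn}{\mathcal N}
\newcommand{\cm}{\mathcal M}
\newcommand{\cc}{\mathcal C}
\newcommand{\sj}{\mathsf J}
\newcommand{\tp}{\mathsf P}
\newcommand{\al}{\alpha}
\newcommand{\ep}{\varepsilon}
\newcommand{\ga}{\gamma}
\newcommand{\ka}{\kappa}
\newcommand{\la}{\lambda}
\newcommand{\si}{\sigma}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{proposition}[theorem]{Proposition}
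\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Entropy and the cost of memory]{Entropy and the Cost of Memory: Non-anticipative Policy Iteration in Rough Environments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study entropy-regularized, non-anticipative control of a rough differential equation in fixed dimension, when the noise is accessible only through a conditional simulator. Let the drift and rewards be $C^2_b$ and the noise coefficient smooth. Let the noise be either additive with an integrable H\"older norm, or bounded as a rough path. We prove that a nested policy iteration finds a globally $\ep$-optimal control with $\exp(O(\log^4(1/\ep)))$ simulations. No Markov property, ellipticity or concavity is assumed. For control-affine systems with multiplicative fractional noise of Hurst index $H>1/3$, we obtain $\exp(\ep^{-o(1)})$. Conversely, $\exp(\ep^{-c})$ simulations can be necessary without the entropy, or with rewards of class $C^\theta$ for $\theta<2$, or with multiplicative noise satisfying only a moment bound.
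\end{abstract}

\maketitle

\section{Introduction}

A program initiated in \cite{CHT} and continued by Ashkarian, Chakraborty, Honnappa and Tindel \cite{ACHT} aims at a theory of reinforcement learning for noises with arbitrary memory. In their model the environment is a rough path $\zeta$, the agent selects a probability measure $\ga_t$ on a set $U$ of actions, and the state in $\R^m$ solves
\begin{equation}\label{eq:rde}
x_t=x_0+\int_0^t\!\int_U b(s,x_s,a)\,\ga_s(da)\,ds+\int_0^t\si(s,x_s)\,d\zeta_s .
\end{equation}
For a fixed path $\zeta$, the paper \cite{ACHT} develops $Q$-functions and a policy improvement step of Gibbs type. Its introduction raises two problems which motivate the present work. The first is to turn policy improvement into a convergent algorithm. The second is that pathwise optimal policies use the future of $\zeta$, so that an agent cannot execute them.

We therefore take $\zeta$ random and maximize, over non-anticipative controls, the reward
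\begin{equation}\label{eq:J}
J_T(\ga)=\E\Big[\int_0^T\Big(\int_U R(s,x_s,a)\,\ga_s(da)-\la\KL(\ga_s|\mu)\Big)ds+G(x_T)\Big].
\end{equation}
Here $\mu$ is the normalized Lebesgue measure on $U$, so the penalty agrees with the entropy term of \cite{ACHT} up to a constant. The agent knows the coefficients, and it can simulate continuations of any given past of $\zeta$. Dynamic programming must then treat the whole past as a state variable. A scenario tree with accuracy $\ep$ has polynomially many levels, hence exponentially many nodes. The question is whether this exponential price for memory has to be paid.

Theorem~\ref{thm:main} shows that entropy can remove it. Assume that $\la>0$, that $b,R,G$ are $C^2_b$ in space, and that $\si$ is smooth. Assume also that the noise is additive with an integrable H\"older norm, or bounded in rough path norm. Then $O(\log^2(1/\ep)\log\log(1/\ep))$ improvement steps produce an $\ep$-optimal non-anticipative control, and executing it takes
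\[
\exp\big(C\log^3(1/\ep)\log\log(1/\ep)\big)
\]
simulations. The bound is uniform over all such laws with a given norm bound. The rewards need not be concave, the horizon need not be short, and the control need not act in every direction.

Theorem~\ref{thm:lower} shows that these assumptions mark a real boundary. Already for $m=4$, at least $\exp(\ep^{-c})$ simulations can be necessary if $\la=0$, for data of any fixed finite smoothness. The same holds for $\la=1$ and rewards bounded in $C^\theta$, for every $\theta<2$. It also holds for multiplicative noise whose norm is only bounded in expectation.

\begin{remark}
The quasi-polynomial bound covers additive fractional noise with any Hurst index. For unbounded multiplicative noise, our estimate depends on the accumulated roughness of $\zeta$ in the sense of Cass, Litterer and Lyons \cite{CLL}. For control-affine systems driven by fractional Brownian motion with $H>1/3$, this gives $\exp(\ep^{-o(1)})$ simulations. See Corollary~\ref{cor:main}.
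\end{remark}

Let us compare these results with earlier work. Scenario trees and sparse sampling \cite{KMN,SN} apply to general noises, at a cost exponential in the number of time steps. The on-the-fly gradient methods of \cite{CCG,ZJ} treat convex problems, at cost $\exp(\mathrm{poly}(1/\ep))$. The planner of \cite{Grill} exploits entropy and is polynomial in $1/\ep$ for a fixed discrete-time problem, but its constants blow up as the time step vanishes. Multilevel Picard methods \cite{HJKNW} are designed for semilinear equations with Brownian noise. Signature policies are dense among non-anticipative controls \cite{BBHRN}, and duality links pathwise and adapted problems \cite{BDFF,DFG}, but these results do not bound the simulation cost. We know of no published subexponential bound for \eqref{eq:rde}--\eqref{eq:J} under a general law. Even without noise, the estimate of \cite{TTZ} for policy iteration requires a number of steps inversely proportional to an artificial viscosity.

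Our algorithm nests rollouts, as in \cite{KS,TG}. It adds a fictitious exploration noise in the directions in which the control acts, and lowers its intensity slowly. This is the path-following idea of interior point methods \cite{NN}, combined with the interpretation of policy iteration as Newton's method \cite{PB}; see \cite{GGKTZ,MWZ} for quadratic convergence in the Brownian case. The main new estimate is Proposition~\ref{prop:logdet}: the logarithm of the determinant of a shifted Hessian of the value function pays for all the curvature met by an optimal trajectory in the controlled directions. Its closest antecedent is the $\nu\log(1/\nu)$ vanishing viscosity rate of Chaintron--Daudin \cite{CD} and Cirant--Goffi \cite{CG} for deterministic equations. The lower bounds encode the sum-check protocol \cite{LFKN} in \eqref{eq:rde} and use an algebraic query argument from \cite{AW,JKRS}.

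Several questions are not settled here. \textbf{(i)} We do not know whether polynomially many simulations suffice. \textbf{(ii)} Our constants depend on $m$, $T$ and $\la$ and are large, so the algorithm is not meant to be practical. \textbf{(iii)} We do not address the estimation of unknown coefficients.

Section~\ref{sec:setting} describes the setting and reduces it to a discrete model. Section~\ref{sec:PI} proves the upper bound, and Section~\ref{sec:lower} proves the lower bounds.

\section{The rough control setting}\label{sec:setting}

In this section we state our assumptions and remove the rough integral by composition with flows.

\begin{notation}
Constants $C,c>0$ may change from line to line. They depend only on $T,\la,\al$, the dimensions and the bounds in the hypotheses below, and on $U$ when Hypothesis~\ref{hyp:affine} is used. For matrices, $|\cdot|$ is the operator norm and $\preceq$ the order of quadratic forms. We abbreviate $\int b(\cdot,a)\ga(da)$ to $b(\cdot,\ga)$.
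\end{notation}

\subsection{The environment}

Fix $\al\in(1/3,1/2]$. For a rough path with increments $\delta\zeta$ and second level $\zeta^{(2)}$, set $|\zeta_{st}|=|\delta\zeta_{st}|+|\zeta^{(2)}_{st}|^{1/2}$ and
\[
\|\zeta\|_\al=\sup_{s<t}\frac{|\zeta_{st}|}{|t-s|^\al},\qquad
\omega(s,t)=\sup_{s=s_0<\dots<s_l=t}\ \sum_i|\zeta_{s_is_{i+1}}|^{1/\al}.
\]
Let $\cn(\zeta)$ be the largest number of intervals $[s,t]\subset[0,T]$ with disjoint interiors and $\omega(s,t)\ge1$. Since $\omega(s,t)\le\|\zeta\|_\al^{1/\al}|t-s|$, we have $\cn(\zeta)\le T\|\zeta\|_\al^{1/\al}$.

\begin{hypothesis}\label{hyp:zeta}
The environment $\zeta$ is a random geometric $\al$-H\"older rough path over $\R^d$, with $\zeta_0=0$ and $\E\|\zeta\|_\al\le M_\zeta$. If $\si$ is constant, the second level may be omitted and $\al$ may be any number in $(0,1]$.
\end{hypothesis}

\begin{definition}
A \emph{history} at time $s$ is a rough path on $[0,s]$. A \emph{call to the simulator} takes a history and returns a fresh sample from a fixed version of the conditional law of $\zeta$ given this history.
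\end{definition}

\subsection{Relaxed controls and value}

The set $U\subset\R^{d_U}$ is compact and has positive Lebesgue measure.

\begin{hypothesis}\label{hyp:coeff}
We have $\la>0$, $\si\in C_b^6([0,T]\times\R^m;\R^{m,d})$ and $G\in C^2_b$. The functions $b$ and $R$ are measurable, $C^2_b$ in $x$ and Lipschitz in $t$, uniformly in the other variables.
\end{hypothesis}

The next condition is optional. It only improves the dependence on $\cn(\zeta)$.

\begin{hypothesis}\label{hyp:affine}
The set $U$ is convex, $b$ is affine in $a$, and $R$ is uniformly Lipschitz in $a$.
\end{hypothesis}

A control is \emph{non-anticipative} if it is progressively measurable for the filtration of $\zeta$, enlarged at time $0$ by a random seed independent of $\zeta$. Unlike \cite{ACHT}, we impose no time regularity on controls. The value is
\[
V=\sup\{J_T(\ga):\ \ga\text{ non-anticipative}\}.
\]
An \emph{algorithm} knows the coefficients, observes $\zeta$ up to the current time, and may call the simulator. Its randomness and that of the simulator are part of the seed, so its output is non-anticipative.

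\subsection{Composition with rough flows}\label{sec:flows}

Let $\phi_{s,t}$ be the flow of $dx=\si(t,x)\,d\zeta$. We use the following standard facts \cite[Chapters 10 and 11]{FV}. If $\omega(r,t)\le C$, then $\phi_{r,t}$ is a $C^3$ diffeomorphism, and the derivatives of orders $1$ to $3$ of $\phi_{r,t}$ and its inverse are bounded by a constant. Moreover, for $r\le s\le t$,
\begin{equation}\label{eq:flow-time}
|\phi_{r,t}-\phi_{r,s}|+|D\phi_{r,t}-D\phi_{r,s}|\le C(1+\|\zeta\|_\al)|t-s|^\al .
\end{equation}
By the chain rule, $x$ solves \eqref{eq:rde} after time $r$ exactly when $y_t=\phi_{r,t}^{-1}(x_t)$ solves
\begin{equation}\label{eq:ode}
\dot y_t=D\phi_{r,t}(y_t)^{-1}\,b(t,\phi_{r,t}(y_t),\ga_t).
\end{equation}

To keep the coefficients bounded, we restart the flow from time to time. Fix integers $N\ge1$ and $n\ge0$. Put $h=T/N$ and $t_k=kh$, and let $w_k$ be the history at time $t_k$. Set $\iota(0)=0$. If $\omega(t_{\iota(k)},t_{k+1})\ge1$, we \emph{restart} and set
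\[
\iota(k+1)=k+1,\qquad \psi_{k+1}=\phi_{t_{\iota(k)},t_{k+1}}.
\]
Otherwise $\iota(k+1)=\iota(k)$ and $\psi_{k+1}=\mathrm{id}$. With $\phi_k=\phi_{t_{\iota(k)},t_k}$, define
\[
b_k(y,a)=D\phi_k(y)^{-1}b(t_k,\phi_k(y),a),\qquad R_k(y,a)=R(t_k,\phi_k(y),a),\qquad \hat G=G\circ\phi_N .
\]
We \emph{stop} at the first index $k$ at which $\omega(t_{k-1},t_k)>1$, or at which restart number $n+1$ would occur. From that index on we set $b_k=0$, $R_k=0$ and $\psi_k=\mathrm{id}$, and we set $\hat G=0$. Stopping has probability at most $\bp(\cn(\zeta)>n)+M_\zeta h^\al$. If $\si$ is constant, the flow is a translation. In that case we take $n=0$, we never restart or stop, and all terms $\bp(\cn(\zeta)>n)$ are to be omitted.

Let $j_k$ be $n$ minus the number of restarts up to index $k$. Objects indexed by $k$ are functions of $w_k$, and we usually hide this argument. For every history,
\begin{equation}\label{eq:bounds}
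\|b_k(\cdot,a)\|_{C^2_b}+\|R_k(\cdot,a)\|_{C^2_b}+\|\hat G\|_{C^2_b}\le C,\qquad
|D\psi_k|+|(D\psi_k)^{-1}|+|D^2\psi_k|\le C_0 ,
\end{equation}
and $\psi_{k+1}=\mathrm{id}$ unless $j_{k+1}=j_k-1$.

\subsection{Exploration noise and $Q$-functions}

Set
\[
\beta_k(y,a)=b_k(y,a)-b_k(y,\mu),\qquad A_k(y)=\int_U\beta_k(y,a)\beta_k(y,a)^\top\mu(da).
\]
Let $\Xi_k(y)$ be the image of $\beta_k(y,\cdot)$ under an isonormal process on $L^2(\mu)$. It is a centered Gaussian vector with covariance $A_k(y)$. Given the history, $y\mapsto\Xi_k(y)$ is $C^2_b$ as a map into each $L^q(\bp)$ with $q<\infty$, and its derivatives are centered. Let $\xi_k$ be a standard Gaussian vector. The isonormal processes and the $\xi_k$ are independent of each other and of $\zeta$.

For $0<\ka\le\nu\le1$, consider the controlled chain $Y_0=x_0$,
\begin{equation}\label{eq:chain}
z_k=Y_k+h\,b_k(Y_k,\ga_k),\qquad
Y_{k+1}=\psi_{k+1}\big(z_k+\sqrt{\nu h}\,\Xi_k(z_k)+\sqrt{\ka h}\,\xi_k\big).
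\end{equation}
The control $\ga_k$ may depend on $w_k$, on the earlier Gaussian variables and on further independent randomness. Simulating one step takes one call to the simulator and one Gaussian vector with covariance $h(\nu A_k(z_k)+\ka I)$.

Let $\tp^\nu_\ga$ be the transition kernel from $(w_k,Y_k)$ to $(w_{k+1},Y_{k+1})$ when $\ga_k=\ga$. With $F_k(y,\ga)=R_k(y,\ga)-\la\KL(\ga|\mu)$, the $Q$-function of a continuation value $W$ is
\[
Q^\nu_k[W](w,y,\ga)=hF_k(y,\ga)+\tp^\nu_\ga W_{k+1}(w,y).
\]
This is a non-anticipative version of the spike variation reward of \cite[Section 4]{ACHT}. The optimal value of $\sum_khF_k(Y_k,\ga_k)+\hat G(Y_N)$ is given by
\[
V^\nu_N=\hat G,\qquad V_k^\nu=\sup_\ga Q^\nu_k[V^\nu](\cdot,\ga).
\]

\begin{proposition}\label{prop:approx}
Let $\nu=\ka$, $h\le1$ and $\mathrm{Err}=Ce^{Cn}(\sqrt\ka+h^\al)+C\,\bp(\cn(\zeta)>n)$. Let $(\ga_k)$ be a control for \eqref{eq:chain} with finite expected entropy, and use $\ga_k$ on $[t_k,t_{k+1})$ in \eqref{eq:rde}. Then the two expected rewards differ by at most $\mathrm{Err}$. Furthermore $V\le V_0^\ka(x_0)+\mathrm{Err}$.
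\end{proposition}

\begin{proof}
For the second claim, start from a non-anticipative control $(\ga_t)$ with finite expected entropy. Use $\mu$ at step $0$, and the delayed average $h^{-1}\int_{t_{k-1}}^{t_k}\ga_s\,ds$ at step $k\ge1$. By convexity, this does not increase the entropy cost. For the first claim the two entropy costs coincide. In both cases it remains to compare the bounded Lipschitz rewards $R$ and $G$.

Let $Y^0$ solve \eqref{eq:chain} with the same discrete controls and no Gaussian terms. The numbers $a_k=\E[C_0^{2j_k}|Y_k-Y_k^0|^2]$ satisfy $a_{k+1}\le(1+Ch)a_k+CC_0^{2n}\ka h$. Hence $\E|Y_k-Y_k^0|\le Ce^{Cn}\sqrt\ka$.

Suppose that no stopping occurs, and let $y$ solve \eqref{eq:ode} between restarts. For a frozen action, the right hand side of \eqref{eq:ode} is bounded, and by \eqref{eq:flow-time} it is $\al$-H\"older in time along $y$. Between two restarts we thus have, in both cases,
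\[
\Big|y_{t_l}-y_{t_i}-\sum_{i\le k<l}h\,b_k(y_{t_k},\ga_k)\Big|\le C(1+\|\zeta\|_\al)h^\al .
\]
Gronwall's lemma and \eqref{eq:bounds} give $|y_{t_k}-Y^0_k|\le Ce^{Cn}(1+\|\zeta\|_\al)h^\al$. The same Riemann sum estimate applies to the running reward. On the stopping event the rewards differ by at most $C$. Taking expectations ends the proof.
\end{proof}

\section{Non-anticipative policy iteration}\label{sec:PI}

\subsection{Statement of Theorem and Strategy}

Our main result is the following.

\begin{theorem}\label{thm:main}
Assume Hypotheses~\ref{hyp:zeta} and~\ref{hyp:coeff}. Let $\ep\in(0,1/10)$, and let $n\ge0$ be an integer with $\bp(\cn(\zeta)>n)\le\ep$. If $\si$ is constant, take $n=0$ and drop this condition. There is an algorithm, which uses the law of $\zeta$ only through $M_\zeta$, $n$ and the simulator, whose control satisfies
\[
J_T(\ga)\ge V-C\ep .
\]
It nests at most $\Gamma_n\log^2(1/\ep)\log\log(1/\ep)$ policy improvement steps, and it makes at most
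\begin{equation}\label{eq:cost}
\exp\big(\Gamma_n\log^3(1/\ep)\log\log(1/\ep)\big)
\end{equation}
calls to the simulator. The same number of calls suffices to estimate $V$ within $C\ep$ with probability at least $9/10$. Here $\Gamma_n\le\exp(Ce^{Cn})$ in general, and $\Gamma_n\le Ce^{Cn}$ under Hypothesis~\ref{hyp:affine}.
\end{theorem}

The bound \eqref{eq:cost} also holds for the running time, if flow evaluations, integrals over $U$, Gaussian draws and arithmetic operations have unit cost.

\begin{corollary}\label{cor:main}
Assume Hypotheses~\ref{hyp:zeta} and~\ref{hyp:coeff}.

\noindent\emph{(i)} If $\si$ is constant, or if $\|\zeta\|_\al\le M_\zeta$ almost surely, then an $\ep$-optimal control can be executed with $\exp(C\log^3(1/\ep)\log\log(1/\ep))$ calls.

\noindent\emph{(ii)} If Hypothesis~\ref{hyp:affine} holds and $\zeta$ is the canonical lift of a fractional Brownian motion with $H>1/3$, then $\exp(\exp(C_H\log^{3/4}(1/\ep)))=\exp(\ep^{-o(1)})$ calls suffice.
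\end{corollary}

\begin{proof}
In (i), $n$ can be chosen independently of $\ep$. In (ii), take $1/3<\al<\min(H,1/2)$. The tail estimate of \cite{CLL}, see also \cite[Chapter 11]{FH}, gives $\bp(\cn(\zeta)>n)\le C_H\exp(-c_Hn^{\min(4H,2)})$. The exponent exceeds $4/3$, so we may take $n$ of order $\log^{3/4}(1/\ep)$. Now apply Theorem~\ref{thm:main} with $\ep/C$ in place of $\ep$.
\end{proof}

The proof rests on two estimates, both uniform in the history. The first says that $\nu\mapsto V^\nu$ has a Lipschitz constant of order $\log(1/h)$. The second says that policy improvement converges quadratically once the error is a small multiple of $\nu$, however many time steps there are. Together they allow us to multiply $\nu$ by $1-c/\log(1/h)$ after every few improvements. Each improvement is carried out by Monte Carlo and multiplies the cost by a power of $1/h$.

\subsection{The Gibbs maximizer}

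Introduce the Hamiltonian and the Gibbs measures
\[
H_k(y,p)=\la\log\int_Ue^{(p\cdot b_k(y,a)+R_k(y,a))/\la}\mu(da),\qquad
\ga_p=g_p\,\mu,\quad g_p=e^{(p\cdot b_k+R_k-H_k)/\la}.
\]
For every probability measure $\ga$ we have
\begin{equation}\label{eq:DV}
F_k(y,\ga)+p\cdot b_k(y,\ga)=H_k(y,p)-\la\KL(\ga|\ga_p).
\end{equation}
Also $\partial_pH_k=b_k(y,\ga_p)$ and $\partial^2_pH_k=\la^{-1}\Cov_{\ga_p}(b_k(y,\cdot))$.

Fix $\nu$, $k$ and $w_k$, and drop the index $k$ from the coefficients. One step of dynamic programming consists of the following operations, where the expectations are conditional on $w_k$:
\begin{equation}\label{eq:ops}
\begin{gathered}
\tilde V=V^\nu_{k+1}\circ\psi_{k+1},\qquad f(z)=\E\,\tilde V(z+\sqrt{\ka h}\,\xi),\qquad u(z)=\E f(z+\sqrt{\nu h}\,\Xi(z)),\\
V^\nu_k(y)=\sup_\ga\{hF(y,\ga)+u(y+hb(y,\ga))\}.
\end{gathered}
\end{equation}
The first operation multiplies Lipschitz constants by at most $C_0$, and only at a restart. The second does not increase them. The third multiplies them by at most $1+Ch$, because $\Xi$ is centered and so
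\[
\E\big|z-z'+\sqrt{\nu h}(\Xi(z)-\Xi(z'))\big|^2\le(1+Ch)|z-z'|^2 .
\]
The last multiplies them by at most $1+Ch$ and adds at most $Ch$. By induction $V_k^\nu$ has Lipschitz constant at most $CC_0^{j_k}e^{C(T-t_k)}$. Thus all the functions in \eqref{eq:ops} are $L$-Lipschitz for some $L$ with $2^{n+1}\le L\le Ce^{Cn}$. Gaussian integration by parts for $f$, and then the chain rule for $u$, show that both are $C^2$ with
\begin{equation}\label{eq:Theta}
|D^2f|+|D^2u|\le\Theta:=CL(\ka h)^{-1/2}.
\end{equation}

Choose $\vartheta\ge1$ such that, for all histories, all $y$ and all $|p|\le L$,
\begin{equation}\label{eq:vartheta}
g_p\le\vartheta,\qquad \Cov_{\ga_p}(b(y,\cdot))\succeq\vartheta^{-1}A(y).
\end{equation}
Since $|\log g_p|\le CL$, the choice $\vartheta=e^{CL}$ always works. Under Hypothesis~\ref{hyp:affine} we can take $\vartheta=CL^{d_U+2}$. Indeed, $\log g_p$ is then $CL$-Lipschitz in $a$. By convexity $U$ contains a ball of radius $c/L$ on which $g_p\ge c\max g_p\ge c$. Hence $\max g_p\le CL^{d_U}$ and $\Cov_{\ga_p}(a)\succeq cL^{-d_U-2}I$. This yields \eqref{eq:vartheta} because $b$ is affine in $a$.

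\begin{notation}
The letter $\Gamma$ denotes a quantity of the form $C(L\vartheta)^C$, which may change from line to line. It does not depend on $\nu,\ka,h$, and it obeys the bounds stated for $\Gamma_n$. From now on we assume
\begin{equation}\label{eq:small}
\ka\le\nu\le1,\qquad h\le\ka^3,\qquad \ka\le1/\Gamma_0 ,
\end{equation}
where $\Gamma_0$ is a sufficiently large quantity of this form. In particular $h\Theta\le CL\ka$ is as small as we need.
\end{notation}

\begin{lemma}\label{lem:gibbs}
The equations $z=y+h\,\partial_pH(y,p)$ and $p=\nabla u(z)$ have a unique solution, and $|p|\le L$. The measure $\ga^*=\ga_p$ attains the supremum in \eqref{eq:ops}, and
\begin{equation}\label{eq:gap}
V_k^\nu(y)-Q_k^\nu[V^\nu](y,\ga)\ge\tfrac12\la h\KL(\ga|\ga^*)\qquad\text{for every }\ga .
\end{equation}
The function $V_k^\nu$ is $C^2$. With $S=D^2u(z)$, $\cc=\partial_p^2H$ and $\sj_0=I+h\,\partial_y\partial_pH$, we have
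\begin{equation}\label{eq:riccati}
\nabla V^\nu_k=p+h\,\partial_yH,\qquad D^2V^\nu_k=\sj_0^\top S(I-h\cc S)^{-1}\sj_0+h\,\partial_y^2H .
\end{equation}
\end{lemma}

\begin{proof}
The map $p\mapsto\nabla u(y+h\partial_pH(y,p))$ takes values in the ball of radius $L$. Its Lipschitz constant is at most $Ch\Theta\le1/2$, which gives the first claim. By \eqref{eq:DV} and Taylor's formula for $u$ at $z$,
\[
Q_k^\nu[V^\nu](y,\ga^*)-Q_k^\nu[V^\nu](y,\ga)\ge\la h\KL(\ga|\ga^*)-\tfrac12\Theta h^2|b(y,\ga)-b(y,\ga^*)|^2 .
\]
Pinsker's inequality bounds the last square by $C\KL(\ga|\ga^*)$. This proves optimality and \eqref{eq:gap}.

By the implicit function theorem, $p$ and $z$ are $C^1$ in $y$. The expression $V_k^\nu(y)=hH(y,p)-p\cdot(z-y)+u(z)$ is stationary in $(p,z)$, which gives the gradient. Differentiating again and using $Dp=S\,Dz$ and $Dz=\sj_0+h\cc\,Dp$ gives the Hessian.
\end{proof}

\subsection{Curvature along optimal trajectories}

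For a $C^2$ function $v$ and a number $K$, set
\[
\cm_K[v]=D^2v+(K-|\nabla v|^2)I .
\]
As in Bernstein's method, the gradient term will absorb the errors caused by the state dependence of the noise.

\begin{proposition}\label{prop:logdet}
There are functions $\Psi_k(w,y)$ with $0\le\Psi_k\le m\log(1/h)+Cn$ such that, with $z$ and $\ga^*$ as in Lemma~\ref{lem:gibbs} and $Z=z+\sqrt{\nu h}\,\Xi(z)$,
\begin{equation}\label{eq:potential}
h\,\E\tr\big(A(z)D^2f(Z)\big)\le\Gamma\big(\Psi_k-\tp^\nu_{\ga^*}\Psi_{k+1}\big)(w,y)+\Gamma h .
\end{equation}
\end{proposition}

\begin{proof}
Put $K_k=K^*C_1^{j_k}e^{C_1(T-t_k)}$. Here $C_1$ is a large constant, and $K^*\ge L^2+4$ is a large quantity of the form $CL^C$. Note that $K_k\le\Gamma$. We define
\[
\cm_k=\cm_{K_k}[V^\nu_k],\qquad \Psi_k=\log\det\cm_k+C_1j_k .
\]
We prove by backward induction that $\cm_k\succeq I$, and obtain \eqref{eq:potential} along the way. For $k=N$ the claim holds if $K^*$ is large. By \eqref{eq:Theta}, \eqref{eq:small} and \eqref{eq:riccati}, the matrices $\cm_k$ and the matrices $\cm_f,\cm_u$ below have norm at most $1/h$. This gives the stated bounds on $\Psi_k$.

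\smallskip\noindent
\textit{Step 1: Averaging over the environment.} Let $K=K^*C_1^{j_k}e^{C_1(T-t_{k+1})}$. Without a restart, $\cm_K[\tilde V]=\cm_{k+1}$. With a restart, $K=C_1K_{k+1}$. Writing $\psi=\psi_{k+1}$, the chain rule then gives
\[
\cm_K[\tilde V]\succeq D\psi^\top(\cm_{k+1}\circ\psi)D\psi+(K-CK_{k+1}-CL-L^2)I .
\]
The last coefficient is at least $1$ if $C_1$ is large. In both cases $\cm_K[\tilde V]\succeq I$, and by \eqref{eq:bounds}, $\log\det\cm_K[\tilde V]+C_1j_k\ge\Psi_{k+1}\circ\psi$.

Put $\cm_f=\cm_K[f]$. Convexity of $|\cdot|^2$ gives $\cm_f\succeq\E\,\cm_K[\tilde V](\cdot+\sqrt{\ka h}\xi)\succeq I$. Since $\log\det$ is increasing and concave,
\begin{equation}\label{eq:step1}
\E\log\det\cm_f(Z)+C_1j_k\ge\tp^\nu_{\ga^*}\Psi_{k+1}.
\end{equation}
This is the only step that involves the law of the environment.

\smallskip\noindent
\textit{Step 2: The exploration noise.} Let $X=\sqrt{\nu h}\,D\Xi(z)$ and $\sj=I+X$. Then $\E X=0$ and $\E|X|^4\le Ch^2$. In this step the derivatives of $f$ and the matrix $\cm_f$ are evaluated at $Z$, and $s^2=\E|\nabla f-\E\nabla f|^2$. We have
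\[
\nabla u=\E\nabla f+\E[X^\top\nabla f],\qquad
D^2u=\E[\sj^\top D^2f\,\sj]+\sqrt{\nu h}\sum_i\E[\partial_if\,D^2\Xi^i(z)].
\]
Because $X$ and $D^2\Xi$ are centered, the last term in each formula has norm at most $C\sqrt h\,s$. In particular
\[
|\nabla u|^2\le\E|\nabla f|^2-s^2+CL\sqrt h\,s .
\]
For the same reason $|\E[|\nabla f|^2X]|\le CL\sqrt h\,s$, and therefore
\[
\E\big[(K-|\nabla f|^2)\sj^\top\sj\big]\preceq\big(K-\E|\nabla f|^2+CL\sqrt h\,s+CKh\big)I .
\]
Combining these bounds gives, for any $K'$,
\[
\cm_{K'}[u]\succeq\E[\sj^\top\cm_f\sj]+\big(K'-K-CKh+s^2-CL\sqrt h\,s\big)I .
\]
Take $K'=(1+Ch)K$ with $C$ large. As $K\ge L^2$, the matrix $\cm_u=\cm_{K'}[u](z)$ satisfies
\begin{equation}\label{eq:Mu}
\cm_u\succeq\E[\sj^\top\cm_f\sj+hI]\succeq I .
\end{equation}

We draw two consequences. On the event $\{|X|\le1/2\}$,
\[
\log\det(\sj^\top\cm_f\sj+hI)\ge\log\det\cm_f+2\tr X-C|X|^2 .
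\]
The complement has probability at most $Ch^2$, and there the left side is at least $\log\det\cm_f-2m\log(1/h)$. Since $\E\tr X=0$, we also have $|\E[\tr X;|X|\le1/2]|\le C\E|X|^2$. Jensen's inequality now gives
\begin{equation}\label{eq:step2a}
\log\det\cm_u\ge\E\log\det\cm_f-Ch .
\end{equation}
Next, $|\cm_f^{1/2}\sj\beta|^2\ge\frac12|\cm_f^{1/2}\beta|^2-h^{-1}|X\beta|^2$ for every vector $\beta$. Take $\beta=\beta(z,a)$, integrate in $a$, and use \eqref{eq:Mu}. This gives
\begin{equation}\label{eq:step2b}
\tr(A(z)\cm_u)\ge\tfrac12\E\tr(A(z)\cm_f)-C .
\end{equation}

\smallskip\noindent
\textit{Step 3: The maximization.} We start from \eqref{eq:riccati}. Since $h|\cc||S|\le1/2$,
\[
S(I-h\cc S)^{-1}=S+hS\cc^{1/2}(I-h\cc^{1/2}S\cc^{1/2})^{-1}\cc^{1/2}S\succeq S+\tfrac23hS\cc S .
\]
Write $\partial_y\partial_pH=B_1+B_2$, where
\[
B_1=\int_UD_yb\,d\ga^*,\qquad B_2=\la^{-1}\Cov_{\ga^*}\big(b,\ \nabla_y(p\cdot b+R)\big).
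\]
Then $|B_1|\le C$ and $|\partial^2_yH|\le CL^2$. By the Cauchy--Schwarz inequality, $|\eta'\cdot B_2\eta|\le CL|\cc^{1/2}\eta'||\eta|$ for all vectors $\eta,\eta'$.

Let $\sj_1=I+hB_1$. Take a unit vector $\eta$ and put $\eta_1=\sj_1\eta$, so that $\sj_0\eta=\eta_1+hB_2\eta$. Using $h|S|\le1$, we get
\begin{align*}
\eta\cdot D^2V_k^\nu\,\eta
&\ge\eta_1\cdot S\eta_1-CLh|\cc^{1/2}S\eta_1|+\tfrac h2|\cc^{1/2}S\eta_1|^2-CL^2h\\
&\ge\eta_1\cdot S\eta_1+\tfrac h4|\cc^{1/2}S\eta_1|^2-CL^2h .
\end{align*}
Now $S=\cm_u-(K'-|p|^2)I$, with $0\le K'-|p|^2\le K'$ and $K'\ge4$. We keep only a fraction $1/K'$ of the square, so that the error stays linear in $K'$:
\[
\tfrac14|\cc^{1/2}S\eta_1|^2\ge\tfrac1{K'}|\cc^{1/2}S\eta_1|^2\ge\tfrac1{2K'}|\cc^{1/2}\cm_u\eta_1|^2-CK' .
\]
In addition $|\eta_1|^2\le1+Ch$ and $|\nabla V_k^\nu|^2\le|p|^2+CL^2h$. Since $K_k=e^{C_1h}K$, for $C_1$ large we obtain
\[
\cm_k\succeq\sj_1^\top\Big(\cm_u+\frac h{2K'}\cm_u\cc\cm_u\Big)\sj_1+2h|B_1|I\succeq I .
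\]
This closes the induction. We take determinants, using $\det(I+B)\ge1+\tr B$ for $B\succeq0$, and $h|\cm_u|\le1$. We find
\begin{equation}\label{eq:step3}
\log\det\cm_k\ge\log\det\cm_u+\Gamma^{-1}h\tr(\cc\cm_u)-Ch .
\end{equation}

\smallskip\noindent
\textit{Step 4: Conclusion.} By \eqref{eq:vartheta}, the bound $|\beta(y,a)-\beta(z,a)|\le Ch$, and \eqref{eq:step2b},
\[
\la\vartheta\tr(\cc\cm_u)\ge\tr(A(y)\cm_u)\ge\tfrac12\tr(A(z)\cm_u)-Ch\ge\tfrac14\E\tr(A(z)\cm_f(Z))-C .
\]
Add \eqref{eq:step1}, \eqref{eq:step2a} and \eqref{eq:step3}. Since $\cm_f\succeq D^2f$, we obtain \eqref{eq:potential}.
\end{proof}

Set $\mathcal T^\nu_kW=\sup_{|p|\le L}Q_k^\nu[W](\cdot,\ga_p)$. By Lemma~\ref{lem:gibbs}, $V^\nu_k=\mathcal T_k^\nu V^\nu$. A bounded measurable family $(W_k)$ with $W_N=\hat G$ is called a \emph{$\nu$-subsolution} if $W_k\le\mathcal T^\nu_kW$ for all $k<N$. It is a \emph{$\nu$-supersolution} if the reverse inequalities hold.

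\begin{corollary}\label{cor:nu}
Let $\ka\le\nu'\le\nu\le1$. For a suitable $\Gamma_1$, the family $W_k=V_k^\nu+\Gamma_1(\nu-\nu')(T-t_k)$ is a $\nu'$-supersolution, and
\[
0\le W_k-V_k^{\nu'}\le\Gamma\log(1/h)\,(\nu-\nu').
\]
\end{corollary}

\begin{proof}
Keep the continuation value $V^\nu$, and hence $f$, fixed. For any $\ga$, with $z=y+hb(y,\ga)$,
\begin{equation}\label{eq:heat}
\partial_\rho\,\tp^\rho_\ga V^\nu_{k+1}=\tfrac h2\,\E\tr\big(A(z)D^2f(z+\sqrt{\rho h}\,\Xi(z))\big).
\end{equation}
This is at least $-\Gamma_1h$, because $\cm_f\succeq I$. So $W$ is a supersolution, and $W\ge V^{\nu'}$ by induction.

The right side of \eqref{eq:heat} is at most $Ch\Theta$ in absolute value. Therefore $\nu\mapsto V^\nu_k$ is Lipschitz in the supremum norm. Fix $\nu>\ka$ and a sequence $\rho_l\uparrow\nu$, and put
\[
\mathcal D_k=\limsup_l\frac{V_k^\nu-V_k^{\rho_l}}{\nu-\rho_l}.
\]
Using the maximizer $\ga^*$ of $V_k^\nu$ as a competitor for $V_k^{\rho_l}$, we have
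\[
V_k^\nu-V_k^{\rho_l}\le(\tp^\nu_{\ga^*}-\tp^{\rho_l}_{\ga^*})V^\nu_{k+1}+\tp^{\rho_l}_{\ga^*}(V^\nu_{k+1}-V^{\rho_l}_{k+1}).
\]
The difference quotients are bounded, and the kernels converge in total variation because $\ka>0$. Fatou's lemma, \eqref{eq:heat} and \eqref{eq:potential} give
\[
\mathcal D_k\le\Gamma(\Psi_k-\tp^\nu_{\ga^*}\Psi_{k+1})+\Gamma h+\tp^\nu_{\ga^*}\mathcal D_{k+1},
\]
with constants independent of $k$. Since $\mathcal D_N=0\le\Psi_N$, induction yields $\mathcal D_k\le\Gamma(\Psi_k+T)\le\Gamma\log(1/h)$. This bounds $\partial_\nu V_k^\nu(w,y)$ wherever it exists. Integrating in $\nu$ finishes the proof.
\end{proof}

\subsection{Policy improvement}

A \emph{policy} $\pi$ is a family of kernels $\pi_k(dp|w,y)$ on the ball $\{|p|\le L\}$; it draws $p$ and uses $\ga_p$. Its value in the chain with intensity $\nu$ is denoted by $v^{\pi,\nu}$. This value is a $\nu$-subsolution and is bounded by $\Gamma$. We call $\pi$ \emph{$\delta$-greedy} for $W$ at intensity $\nu$ if, at every $(k,w,y)$,
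\[
\int Q_k^\nu[W](\cdot,\ga_p)\,\pi_k(dp)\ge\mathcal T_k^\nu W-\delta .
\]

\begin{lemma}\label{lem:chi}
For $|p|,|p'|\le L$ we have $\chi^2(\tp^\nu_{\ga_{p'}}|\tp^\nu_{\ga_p})\le C\nu^{-1}h\,\|g_p-g_{p'}\|^2_{L^2(\mu)}$. Consequently, for a suitable $\Gamma_*$,
\begin{equation}\label{eq:chi}
\chi^2(\tp^\nu_{\ga^*}|\tp^\nu_{\ga_p})\le\Gamma_*\nu^{-1}\big(V^\nu_k-Q^\nu_k[V^\nu](\cdot,\ga_p)\big).
\end{equation}
\end{lemma}

\begin{proof}
Write $g=g_{p'}-g_p$, and let $z,z'$ be the corresponding points in \eqref{eq:chain}. Put $\Sigma=\nu A(z)+\ka I$ and $\Sigma'=\nu A(z')+\ka I$. The law of the next history does not depend on the control. It therefore suffices to bound the divergence between the Gaussian laws with parameters $(z',h\Sigma')$ and $(z,h\Sigma)$.

Since $\int g\,d\mu=0$, we have $z'-z=h\int\beta(y,a)g(a)\mu(da)$. The Cauchy--Schwarz inequality gives
\[
\Big|\Sigma^{-1/2}\int\beta(z,a)g(a)\mu(da)\Big|\le\nu^{-1/2}\|g\| .
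\]
Using $|\beta(y,a)-\beta(z,a)|\le Ch$ and \eqref{eq:small}, we obtain
\[
|(h\Sigma)^{-1/2}(z'-z)|\le C\sqrt{h/\nu}\,\|g\|,\qquad
|\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}-I|\le Ch\ka^{-1}\|g\|\le C\sqrt{h/\nu}\,\|g\| .
\]
Both quantities are at most $C\vartheta\ka$, which is small. The $\chi^2$-divergence of a Gaussian law from the standard one is a smooth function of its mean and covariance near $(0,I)$, and it has minimum $0$ there. Affine invariance gives the first claim.

As $(x\log x)''\ge1/\vartheta$ on $(0,\vartheta]$, we have $\|g\|^2\le2\vartheta\KL(\ga_p|\ga_{p'})$. So \eqref{eq:chi} follows from \eqref{eq:gap}.
\end{proof}

We set $\varrho_\nu=\nu/(8\Gamma_*)$. The next proof is a discrete form of the energy estimate for quadratic backward equations with small data \cite{Tev}.

\begin{proposition}\label{prop:newton}
Let $W$ be a $\nu$-subsolution or a $\nu$-supersolution. Suppose that $|V^\nu_k-W_k|\le\varrho\le\varrho_\nu$ for all $k\ge k_0$. If $\pi$ is $\delta$-greedy for $W$ at intensity $\nu$, then for all $k\ge k_0$,
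\[
0\le V_k^\nu-v_k^{\pi,\nu}\le\frac{\varrho^2}{2\varrho_\nu}+5N\delta .
\]
\end{proposition}

\begin{proof}
Run $\pi$ from any state at an index $k_1\ge k_0$. Along the trajectory, define $e_k=V^\nu_k-W_k$ and
\[
\ell_k=V_k^\nu-Q^\nu_k[V^\nu](\ga_k),\qquad d_k=\mathcal T_k^\nu W-Q^\nu_k[W](\ga_k),\qquad r_k=\mathcal T^\nu_kW-W_k .
\]
Then $\ell_k\ge0$ and $d_k\ge0$, and all the $r_k$ have the same sign. Sums below run over $k_1\le k<N$. The quantity to be estimated is $\Lambda=\E\sum\ell_k$, and we know that $\bar d:=\E\sum d_k\le N\delta$.

Let $m_k$ and $s_k^2$ be the mean and variance of $e_{k+1}-e_k$, given the current state and $\ga_k$. Then $m_k=-\ell_k+d_k-r_k$. Since $e_N=0$, we have $\E\sum m_k=-e_{k_1}$. The sign condition gives $\E\sum|r_k|\le\varrho+\Lambda+\bar d$. Hence
\[
\E\sum|m_k|\le\varrho+2\Lambda+2\bar d .
\]
The conditional mean of $e_{k+1}^2-e_k^2$ is at least $s_k^2-2\varrho|m_k|$. Summing in $k$, we find
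\begin{equation}\label{eq:energy}
\E\sum s_k^2\le2\varrho\,(\varrho+2\Lambda+2\bar d).
\end{equation}

On the other hand, $Q_k^\nu[W](\ga^*)\le\mathcal T_k^\nu W$. The Cauchy--Schwarz inequality and \eqref{eq:chi} give
\[
\ell_k\le d_k+(\tp^\nu_{\ga^*}-\tp^\nu_{\ga_k})(V^\nu_{k+1}-W_{k+1})\le d_k+s_k\sqrt{\Gamma_*\ell_k/\nu}.
\]
Thus $\ell_k\le2d_k+\Gamma_*s_k^2/\nu$. Together with \eqref{eq:energy}, this gives
\[
\Lambda\le2\bar d+\frac{\varrho}{4\varrho_\nu}(\varrho+2\Lambda+2\bar d)\le\frac{\varrho^2}{4\varrho_\nu}+\frac\Lambda2+\frac52\bar d ,
\]
and the claim follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Take $\ka=\ep^2/\Gamma_0$, and choose $N$ so that $\frac12\ka^{3/\al}\le h\le\ka^{3/\al}$. For $\Gamma_0$ large, \eqref{eq:small} holds and $\mathrm{Err}\le C\ep$.

\smallskip\noindent
\textit{Step 1: Nested rollouts.} Let $\mathcal G$ be an $h^6$-net of the ball $\{|p|\le L\}$ with at most $h^{-7m}$ points. Put $n_{\rm MC}=\lceil h^{-12}\rceil|\mathcal G|^2$. Given intensities $\nu_0\ge\nu_1\ge\cdots$, we define policies $\pi^i$ recursively and write $v^i=v^{\pi^i,\nu_i}$. The policy $\pi^0$ always selects $p=0$.

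At a state $(k,w,y)$, the policy $\pi^i$ simulates $n_{\rm MC}$ trajectories for each $p\in\mathcal G$. Each trajectory makes its first step with $\ga_p$ at intensity $\nu_i$, and then follows $\pi^{i-1}$ at intensity $\nu_{i-1}$. The policy selects the $p$ with the largest average reward. Every invocation uses fresh randomness, so this defines a kernel.

The averages are unbiased estimates of $Q_k^{\nu_i}[v^{i-1}](\ga_p)$, and the rewards are bounded by $\Gamma$. The largest estimation error thus has mean at most $\Gamma|\mathcal G|n_{\rm MC}^{-1/2}\le\Gamma h^6$. The maps $p\mapsto g_p\in L^2(\mu)$ and $p\mapsto F_k(y,\ga_p)$ are $\Gamma$-Lipschitz. By Lemma~\ref{lem:chi}, so is the $Q$-function. Hence $\pi^i$ is $h^5$-greedy for $v^{i-1}$ at intensity $\nu_i$. Note that $5Nh^5\le h^3/2$.

Let $E_i(k_0)$ be the supremum of $V_k^{\nu_i}-v^i_k$ over all states and all $k\ge k_0$, and put $E_i=E_i(0)$. We now choose the intensities.

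\smallskip\noindent
\textit{Step 2: Initialization.} We begin with $\nu_i=1$. Any policy loses at most $\Gamma h$ per step, since $u$ is $L$-Lipschitz and $|F_k(y,\ga_p)|\le\Gamma$. Thus $E_i(k)\le E_i(k_0)+\Gamma(t_{k_0}-t_k)$ for $k\le k_0$.

Suppose that $E_i(k_0)\le\frac34\varrho_1$ and $t_{k_0}-t_k\le\varrho_1/(4\Gamma)$. Then $E_i(k)\le\varrho_1$, and Proposition~\ref{prop:newton} gives $E_{i+1}(k)\le\frac34\varrho_1$. Starting from $k_0=N$, we reach $E_i\le\varrho_1$ after at most $\Gamma$ improvements.

\smallskip\noindent
\textit{Step 3: Improvement at fixed intensity.} If $E_i\le\varrho_\nu$ and $\nu_{i+1}=\nu_i=\nu$, then Proposition~\ref{prop:newton} gives
\[
E_{i+1}\le\frac{E_i^2}{2\varrho_\nu}+\frac{h^3}2 .
\]
After one step the ratio $E_i/\varrho_\nu$ is at most $3/4$. After each further step it is at most the larger of its previous square and $h^3/\varrho_\nu$. So $C\log\log(1/h)$ improvements bring the error down to $h^3$.

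\smallskip\noindent
\textit{Step 4: Lowering the intensity.} Suppose that $E_i\le h^3$ and $\nu_i=\nu$. Set
\[
\nu_{i+1}=\nu'=\max\Big\{\ka,\ \Big(1-\frac1{\Gamma_2\log(1/h)}\Big)\nu\Big\}.
\]
For $\Gamma_2$ large, the supersolution $W$ of Corollary~\ref{cor:nu} lies within $\varrho_{\nu'}$ of $V^{\nu'}$. Up to a constant depending only on time, $W$ differs from $v^i$ by at most $h^3$. Hence $\pi^{i+1}$ is $(h^5+2h^3)$-greedy for $W$ at intensity $\nu'$. Proposition~\ref{prop:newton} gives
\[
E_{i+1}\le\tfrac12\varrho_{\nu'}+15Th^2\le\varrho_{\nu'} ,
\]
so Step 3 applies again.

Alternating Steps 3 and 4, we reach $\nu_{i_*}=\ka$ and $E_{i_*}\le h^3$ at an index
\[
i_*\le\Gamma\log(1/h)\log(1/\ka)\log\log(1/h)\le\Gamma\log^2(1/\ep)\log\log(1/\ep).
\]
The schedule is deterministic.

\smallskip\noindent
\textit{Step 5: Execution and cost.} The agent runs the chain \eqref{eq:chain} internally, with $\nu=\ka$ and the policy $\pi^{i_*}$, and feeds it the observed history of $\zeta$. It applies the resulting measure $\ga_k$ to the true system on $[t_k,t_{k+1})$. No noise is added to the true system. By Proposition~\ref{prop:approx},
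\[
V\ge J_T(\ga)\ge v_0^{i_*}(x_0)-\mathrm{Err}\ge V-2\,\mathrm{Err}-h^3\ge V-C\ep .
\]
These inequalities also show that $|v_0^{i_*}(x_0)-V|\le C\ep$. By Chebyshev's inequality, averaging $\Gamma\ep^{-2}$ simulated rewards of $\pi^{i_*}$ estimates $V$ as claimed.

If $c_i$ bounds the number of calls for one decision of $\pi^i$, then $c_0=0$ and
\[
c_i\le|\mathcal G|\,n_{\rm MC}\,N(1+c_{i-1}).
\]
Hence $1+c_{i_*}\le h^{-Ci_*}$. One trajectory requires $N$ decisions, and \eqref{eq:cost} follows. \qed

\section{Exponential lower bounds}\label{sec:lower}

\subsection{Statement of Theorem and Strategy}

We now show that the entropy, the second derivatives and the dependence on $\cn(\zeta)$ are all needed. In this section $T=3$, $m=4$, $d=2$, $x_0=0$ and $U=[-1,1]$.

\begin{theorem}\label{thm:lower}
Fix $\theta\ge1$ and consider any one of the following situations.

\noindent\emph{(i)} $\la=0$, $\si$ is constant, and $\|\zeta\|_\al\le C$ almost surely.

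\noindent\emph{(ii)} $\la=1$, $\theta<2$, $\si$ is constant, and $\|\zeta\|_\al\le C$ almost surely.

\noindent\emph{(iii)} $\la=1$, $\si\in C_b^\infty$ is fixed, $\E\|\zeta\|_\al\le C$, and $\cn(\zeta)\le C\log(1/\ep)$ almost surely.

\noindent There are $c,C>0$, depending only on $\theta$ and $\al$, with the following property. For every small $\ep$ there are coefficients $b,R,G$ and a finite family of laws of $\zeta$ in the chosen situation. The coefficients satisfy Hypothesis~\ref{hyp:affine}, and their $C^\theta_b$ norms in $x$ and Lipschitz constants in $t$ are at most $C$. Any algorithm that produces an $\ep$-optimal control for each of these laws makes at least $\exp(\ep^{-c})$ calls in the worst case. So does any algorithm that estimates each value $V$ within $\ep$ with probability at least $2/3$.
\end{theorem}

Taking $\theta=2$ in (iii) shows that the bound $\Gamma_n\le Ce^{Cn}$ of Theorem~\ref{thm:main} cannot be replaced by $e^{o(n)}$.

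The environment will hide a polynomial over a finite field. The controller plays the prover in the sum-check protocol \cite{LFKN}, and the reward checks its messages. Messages are written on a lattice of mesh $s$. Up to powers of the number of rounds, writing costs $\la s^2$ in entropy, while a $C^\theta$ reward can pay $s^\theta$. This explains the threshold $\theta=2$.

\subsection{Encoding the protocol}

Let $D$ be a large integer and $q\in(4D,8D]$ a prime. Let $\mathcal F$ be the space of polynomials in $D$ variables over $\mathbb F_q$ with degree at most $2$ in each variable. For $f\in\mathcal F$, put
\[
\mathcal S(f)=\sum_{z\in\{0,1\}^D}f(z).
\]
We code quadratic polynomials in one variable by integers in $[0,q^3)$. We code a pair $(r,v)\in\mathbb F_q^2$ by the integer $r+qv$. The mesh $s\le D^{-6}$ will be chosen later.

Divide $[1,2]$ into $D+1$ rounds. Divide each round into a writing, a checking and a revealing phase, in this order, each of length $\Delta=1/(3D+3)$. Let $\chi_i^{\rm w}(t)$ and $\chi_i^{\rm c}(t)$ be the distances from $t$ to the complements of the writing and checking phases of round $i$. These functions are $1$-Lipschitz and have integral $\Delta^2/4$.

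The first two coordinates are registers, and the third displays the environment:
\[
b^1=a\sum_{i\text{ odd}}\chi_i^{\rm w}(t),\qquad b^2=a\sum_{i\text{ even}}\chi_i^{\rm w}(t),\qquad x_t^3=\zeta_t^1 .
\]
To $f\in\mathcal F$ we attach the following law. Draw $r_1,\dots,r_D$ independently and uniformly in $\mathbb F_q$. During the revealing phase of round $i<D$, the path $\zeta^1$ moves linearly to $sr_i$. In that of round $D$, it moves linearly to $s(r_D+qf(r_1,\dots,r_D))$. It is constant at all other times. For large $D$ this path is $1$-Lipschitz, and we use its canonical lift.

In round $i$, an integer point of $[0,q^3)^2\times[0,q^2)$ codes three objects: the polynomial $g$ in the register just written, the polynomial $g^-$ in the other register, and a pair $(r,v)$. Let $\mathcal Z_i$ be the set of points that pass the test
\[
g(0)+g(1)=0\ \ (i=1),\qquad g(0)+g(1)=g^-(r)\ \ (2\le i\le D),\qquad g^-(r)=v\ \ (i=D+1).
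\]
Fix a smooth function $\Upsilon$ supported in $(-\frac12,\frac12)^3$, with $0\le\Upsilon\le\Upsilon(0)=1$. Define
\[
R_0(t,x)=s^\theta\sum_i\chi_i^{\rm c}(t)\sum_{z\in\mathcal Z_i}\Upsilon\big(s^{-1}(x^1,x^2,x^3)-z\big).
\]
The $C^\theta_b$ norm of $R_0$ in $x$ and its Lipschitz constant in $t$ are bounded uniformly in $D$ and $s$. No coefficient depends on $f$.

In situations (i) and (ii) we take $R=R_0$, $G=0$ and $\zeta^2=0$, and the fourth coordinate is idle. Each test then pays at most $u:=s^\theta\Delta^2/4$.

In situation (iii), fix $\varsigma\in C_b^\infty(\R)$ with $\varsigma(x)=x$ on $[0,1]$. We take $R=0$, $G(x)=\varsigma(x^4)$ and
\[
dx^4=R_0(t,x)\,dt+\varsigma(x^4)\,d\zeta^2 .
\]
With probability $1-1/D$ the environment is identically zero. Otherwise it is \emph{active}. In that case $\zeta^1$ is as above, while $\zeta^2$ has slope $1$ on $[0,1]$, slope $0$ on $[1,2]$ and slope $\theta\log(1/s)$ on $[2,3]$. The first segment only announces activity, since $x^4=0$ there. The last multiplies $x^4_2\in[0,s^\theta]$ by $s^{-\theta}$. On the active event, each test therefore pays at most $u:=\Delta^2/4$.

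We choose $s=D^{-6}$ in (i), $s=D^{-13/(2-\theta)}$ in (ii), and $s=D^{-7}$ in (iii). In all cases
\begin{equation}\label{eq:s}
\la s^2D^{10}=o(u),\qquad u\ge D^{-C}.
\end{equation}
In (iii) the path has Lipschitz constant $O(\log D)$ on an event of probability $1/D$. Hence $\E\|\zeta\|_\al\le C$ and $\cn(\zeta)\le C\log D$.

The coordinates $x^1,x^2,x^3$ are constant during each checking phase. Let $\mathcal A$ be the event that, in every such phase, their rescaled value lies in an open unit cube centered at a point of $\mathcal Z_i$. The total reward is at most $Du+u\mathbf 1_{\mathcal A}$. In situation (iii), this statement and the next lemma are understood conditionally on the active event.

\begin{lemma}\label{lem:sumcheck}
Let $D$ be large. If $\mathcal S(f)=0$, some non-anticipative control earns at least $(D+\frac78)u$. If $\mathcal S(f)\ne0$, then $\bp(\mathcal A)\le\frac12$ for every non-anticipative control.
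\end{lemma}

\begin{proof}
Put
\[
g_i^*(X)=\sum_{z\in\{0,1\}^{D-i}}f(r_1,\dots,r_{i-1},X,z).
\]
If $\mathcal S(f)=0$, writing $g_i^*$ in round $i\le D$ passes every test. Each message moves a register by at most $sq^3$. This is achieved by the density $1+3\bar aa$ with respect to $\mu$, whose mean $\bar a$ satisfies $|\bar a|\le CsD^5\le\frac13$. Its relative entropy is at most $3\bar a^2$. The total cost is at most $C\la s^2D^{10}\le u/8$, by \eqref{eq:s}.

Now let $\mathcal S(f)\ne0$. Let $g_i$ be the polynomial coded by the nearest lattice value of the register written in round $i$, with $g_i=0$ if that value is out of range. Both $g_i$ and $g_i^*$ are determined before $r_i$ is revealed. Two distinct quadratics agree at no more than two points. Outside an event of probability $2D/q\le\frac12$, we thus have $g_i(r_i)\ne g_i^*(r_i)$ whenever $g_i\neq g_i^*$.

Suppose that this holds and that all the tests are passed. The first test forces $g_1\ne g_1^*$. Since $g_{i+1}^*(0)+g^*_{i+1}(1)=g_i^*(r_i)$, the following tests force $g_i\ne g_i^*$ for all $i\le D$. Then $g_D(r_D)\ne f(r_1,\dots,r_D)$, which contradicts the last test.
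\end{proof}

The second ingredient is the argument of \cite{AW,JKRS}.

\begin{lemma}\label{lem:query}
Let $f$ be uniform in $\mathcal F$. The transcript of a randomized procedure that adaptively evaluates $f$ at fewer than $2^D$ points is independent of $\mathcal S(f)$.
\end{lemma}

\begin{proof}
Given the seed and the transcript, $f$ is uniform on a coset of the subspace of polynomials vanishing at the queried points. Multilinear polynomials form a space of dimension $2^D$, so some nonzero multilinear $f_0$ vanishes at all these points. There is $z\in\{0,1\}^D$ with $f_0(z)\ne0$. Multiply $f_0$ by the multilinear polynomial that equals the indicator of $z$ on $\{0,1\}^D$. The product belongs to the subspace and has nonzero sum. Hence $\mathcal S(f)$ is uniform on the coset.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

By \eqref{eq:s}, we can take $D=\lfloor\ep^{-c'}\rfloor$ with $c'>0$ so small that $\ep\le u/(8D)$.

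One call to the simulator needs at most one evaluation of $f$. It completes the sequence $(r_i)$, and evaluates $f$ there unless the value is already visible in the history. Histories that are not of the prescribed shape are continued by a constant. The true environment needs one further evaluation.

Suppose that an algorithm makes fewer than $2^D-1$ calls, and choose $f$ uniformly in $\mathcal F$. By Lemma~\ref{lem:query}, its whole run, including the true path and the event $\mathcal A$, is independent of $\mathcal S(f)$. In situation (iii), activity is known immediately after time $0$, so the control problem splits over the two events. The inactive problem does not depend on $f$, and we argue conditionally on the active event.

Assume that the control is $\ep$-optimal for every $f$. Its conditional loss is then at most $D\ep\le u/8$. By Lemma~\ref{lem:sumcheck}, we get $\bp(\mathcal A)\ge\frac34$ when $\mathcal S(f)=0$, and $\bp(\mathcal A)\le\frac12$ when $\mathcal S(f)\ne0$. This contradicts independence.

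Similarly, the values $V$ in the two cases are separated by at least $3u/(8D)>2\ep$. An estimate of $V$ within $\ep$ would decide whether $\mathcal S(f)=0$ with probability at least $2/3$ in both cases. This again contradicts independence.

Thus at least $2^D-1\ge\exp(\ep^{-c})$ calls are necessary, for any $c<c'$ and all small $\ep$. \qed

\begin{thebibliography}{99}

\bibitem{AW} S. Aaronson and A. Wigderson. Algebrization: a new barrier in complexity theory. \emph{ACM Trans. Comput. Theory} 1, 2009.

\bibitem{ACHT} E. Ashkarian, P. Chakraborty, H. Honnappa and S. Tindel. The Pontryagin maximum principle and $Q$-functions in rough environments. arXiv:2601.05354.

\bibitem{BBHRN} P. Bank, C. Bayer, P. Hager, S. Riedel and T. Nauen. Stochastic control with signatures. arXiv:2406.01585.

\bibitem{BDFF} P. Bank, J. R. Dause, F. de Feo and P. K. Friz. Duality for stochastic control with non-Markovian random coefficients. arXiv:2609.05101.

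\bibitem{CLL} T. Cass, C. Litterer and T. Lyons. Integrability and tail estimates for Gaussian rough differential equations. \emph{Ann. Probab.} 41, 2013.

\bibitem{CCG} S. Cetin, Y. Chen and D. A. Goldberg. Online stochastic packing with general correlations. Preprint, 2025.

\bibitem{CD} L.-P. Chaintron and S. Daudin. Optimal rate of convergence in the vanishing viscosity for uniformly convex Hamilton--Jacobi equations. arXiv:2506.13255.

\bibitem{CHT} P. Chakraborty, H. Honnappa and S. Tindel. Pathwise relaxed optimal control of rough differential equations. Preprint, 2024.

\bibitem{CG} M. Cirant and A. Goffi. Convergence rates for the vanishing viscosity approximation of Hamilton--Jacobi equations: the convex case. Preprint, 2025.

\bibitem{DFG} J. Diehl, P. K. Friz and P. Gassiat. Stochastic control with rough paths. \emph{Appl. Math. Optim.} 75, 2017.

\bibitem{FH} P. K. Friz and M. Hairer. \emph{A Course on Rough Paths}. Second edition, Springer, 2020.

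\bibitem{FV} P. K. Friz and N. Victoir. \emph{Multidimensional Stochastic Processes as Rough Paths}. Cambridge University Press, 2010.

\bibitem{GGKTZ} D. A. Gomes, X. Guo, Y. Kim, H. V. Tran and Y. P. Zhang. Newton's method and policy iterations for viscous Hamilton--Jacobi equations. arXiv:2611.15678.

\bibitem{Grill} J.-B. Grill, O. Darwiche Domingues, P. M\'enard, R. Munos and M. Valko. Planning in entropy-regularized Markov decision processes and games. \emph{NeurIPS}, 2019.

\bibitem{HJKNW} M. Hutzenthaler, A. Jentzen, T. Kruse, T. A. Nguyen and P. von Wurstemberger. Overcoming the curse of dimensionality in the numerical approximation of semilinear parabolic partial differential equations. \emph{Proc. R. Soc. A} 476, 2020.

\bibitem{JKRS} A. Juma, V. Kabanets, C. Rackoff and A. Shpilka. The black-box query complexity of polynomial summation. \emph{Comput. Complexity} 18, 2009.

\bibitem{KMN} M. Kearns, Y. Mansour and A. Y. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. \emph{Mach. Learn.} 49, 2002.

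\bibitem{KS} A. Kolodko and J. Schoenmakers. Iterative construction of the optimal Bermudan stopping time. \emph{Finance Stoch.} 10, 2006.

\bibitem{LFKN} C. Lund, L. Fortnow, H. Karloff and N. Nisan. Algebraic methods for interactive proof systems. \emph{J. ACM} 39, 1992.

\bibitem{MWZ} J. Ma, G. Wang and J. Zhang. Convergence analysis for entropy-regularized control problems: a probabilistic approach. arXiv:2406.10959.

\bibitem{NN} Y. Nesterov and A. Nemirovskii. \emph{Interior-Point Polynomial Algorithms in Convex Programming}. SIAM, 1994.

\bibitem{PB} M. L. Puterman and S. L. Brumelle. On the convergence of policy iteration in stationary dynamic programming. \emph{Math. Oper. Res.} 4, 1979.

\bibitem{SN} A. Shapiro and A. Nemirovski. On complexity of stochastic programming problems. In \emph{Continuous Optimization}, Springer, 2005.

\bibitem{TTZ} W. Tang, H. V. Tran and Y. P. Zhang. Policy iteration for the deterministic control problems -- a viscosity approach. arXiv:2301.00419.

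\bibitem{TG} G. Tesauro and G. Galperin. On-line policy improvement using Monte-Carlo search. \emph{NIPS}, 1996.

\bibitem{Tev} R. Tevzadze. Solvability of backward stochastic differential equations with quadratic growth. \emph{Stochastic Process. Appl.} 118, 2008.

\bibitem{ZJ} J. Zhang and P. Jaillet. Efficient online mirror descent stochastic approximation for multi-stage stochastic programming. arXiv:2506.15392.

\end{thebibliography}

\end{document}
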